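\documentclass[aps,pra,11pt,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{The energy-constrained quantum reading capacity in the low-contrast limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A memory cell has low contrast when the channels that represent its symbols are small perturbations of one channel. We determine the energy-constrained reading capacity of such cells to leading order in the contrast $\theta$, for fully adaptive readers, any finite alphabet, and any energy budget above the ground-state energy. We assume finite dimensions, and that the perturbations do not enlarge the support of the Choi operator, which is automatic at full Kraus rank. The capacity is asymptotic to $\theta^2/2$ times a single-letter coefficient: the squared radius of the alphabet in an explicit probe-dependent metric, optimized over probes with time sharing. Non-adaptive probes entangled across cells attain this coefficient. The metric lies between those underlying the single-cell achievable rate and the Belavkin--Staszewski converse, and it can differ from each by an arbitrarily large factor. For binary cells placed symmetrically on a smooth curve of channels of constant Kraus rank, we remove the support assumption and prove a trichotomy: the capacity is of order $\theta$, of order $\theta^2\ln(1/\theta)$, or at most of order $\theta^2$. In the last two cases we find the exact coefficient, which semidefinite programs evaluate. In the first case, without an energy constraint, we determine the coefficient within a factor of $1.25$.
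\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

In quantum reading, each cell of a memory applies one of finitely many channels, and a reader recovers the stored message by probing the cells~\cite{Pir11,PLGMB11}. Das and Wilde defined the reading capacity for readers who may process all earlier outputs before probing the next cell~\cite{DW19}. Its value has been found for families with special structure. Examples are jointly covariant channels~\cite{DW19} and, without an energy constraint, jointly classical--quantum channels~\cite{PW26,SHW26}. For these families it is optimal to probe each cell separately. This fails in general: Lupo and Pirandola showed that probes entangled across cells can do better~\cite{LP17}.

Singh, Huang, and Wilde recently gave bounds on the energy-constrained capacity of an arbitrary finite family~\cite{SHW26}. Their converse uses a chain rule for the Belavkin--Staszewski relative entropy~\cite{HLSW26}, and their achievable rates use single-cell probes. The two bounds need not agree. They asked whether energy-constrained bounds can take the form of an information radius, and whether adaptivity helps for jointly classical--quantum channels under an energy constraint. The regularized Umegaki relative entropy of channels~\cite{FFRS20}, whose computation is addressed in~\cite{XF26}, also yields converse bounds, but it does not by itself supply a matching code.

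We study the capacity when the symbols are hard to tell apart, as in a memory with nearly equal reflectivities or phases. This is the counterpart of the very noisy channels of classical information theory~\cite{Gal68}. Czajkowski, Jarzyna, and Demkowicz-Dobrza\'nski related the Holevo information in this regime to Fisher-type quantities~\cite{CJD17}. The closest general theory is that of channel estimation~\cite{FI08,DKG12}. There, Zhou and Jiang found the asymptotic Fisher information and the criterion for Heisenberg scaling~\cite{ZJ21}, and Kurdzia\l ek et al.\ showed that adaptivity gives no asymptotic advantage~\cite{KGAD23}.

These results do not determine a reading capacity, for three reasons. First, they optimize the symmetric logarithmic derivative Fisher information, which does not govern the Holevo information. Second, the number of cells tends to infinity before the contrast tends to zero. The reader's states for different messages therefore become nearly orthogonal, and they cannot be expanded in the contrast. Third, the symbols change from cell to cell, and an adaptive reader's probe can be correlated with the symbol that it is about to read.

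\subsection{Summary of results}

All our results concern finite-dimensional channels and energy budgets above the ground-state energy.

Theorem~\ref{thm:main} treats any finite family of perturbations of size $\theta$ of a channel $\cS$ whose Choi operators are supported in that of $\cS$. The adaptive capacity is $\frac12 C(E)\theta^2+o(\theta^2)$. Here $C(E)$ is the squared radius of the family in a metric $J_\rho$, maximized over mixtures of probe marginals $\rho$ with mean energy at most $E$. The non-adaptive capacity has the same expansion. For these families, and to leading order, this answers both of the questions above: the capacity itself is given by a radius, and adaptivity does not help, whether or not the channels are classical--quantum.

The metric is an operator mean of two quadratic forms on the environment of $\cS$. Taking the mean on all environment operators gives the single-cell rate. The capacity is obtained by first restricting the forms to the operators whose expectation vanishes for every input, and then taking the mean.

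The converse has two ingredients. The first is a chain rule for the Umegaki relative entropy that is sharp to second order in $\theta$, uniformly over the reader's memory. The second is a measurement of a small fraction of the environments, which shows that the reader effectively knows the relevant part of its own probe. The achievability proof repeats each symbol over a block of cells and probes the block with a purified mixture of product states.

Theorem~\ref{thm:binary} removes the support assumption for symmetric binary cells on a $C^3$ curve of channels of constant Kraus rank. A linear-algebraic test separates three regimes, with capacity of order $\theta$, of order $\theta^2\ln(1/\theta)$, or at most of order $\theta^2$. In the last two we find the exact coefficient and show that non-adaptive protocols attain it. In the first we obtain the order of growth and, without an energy constraint, upper and lower coefficients whose ratio is below $1.25$.

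\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and defines the metric, and Section~\ref{sec:reading} recalls the reading capacity. Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:examples} applies them to phase and loss memories. The semidefinite programs are in Appendix~\ref{app:sdp}.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Quantum states and channels}

All systems are finite dimensional, logarithms are natural, and identity tensor factors are omitted. We write $\cL(F)$ for the operators on $F$, $\|\cdot\|$ for the operator norm, and $D$ for the Umegaki relative entropy. A state is \emph{faithful} if it is positive definite. For an operator $T\colon A\to BF$ and a state $\rho$ on $A$, let
\begin{equation}
 \cC_T(X)\coloneqq\Tr_F[TXT^\dagger],\qquad \|T\|_\rho^2\coloneqq\Tr[\rho\, T^\dagger T].
\end{equation}
If $T$ is an isometry, we call it a \emph{dilation} of the channel $\cC_T$. Inequalities between maps refer to the completely positive order. The completely depolarizing channel is $\cD(X)\coloneqq\Tr[X]I_B/d_B$.

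Fix a channel $\cS=\cC_V$ with a minimal dilation $V\colon A\to BF$, so that $\dim F$ is the Kraus rank. Define
\begin{equation}
 \tau_\rho\coloneqq\Tr_B[V\rho V^\dagger],\qquad
 \cK\coloneqq\{a\in\cL(F): V^\dagger aV=0\}.
\end{equation}
By minimality, $\tau_\rho$ is faithful whenever $\rho$ is. The space $\cK$ is closed under adjoints. For Hermitian $h\in\cK$ with $h\ge -I$, let
\begin{equation}
 \cS_h\coloneqq\cC_{(I+h)^{1/2}V}.
\end{equation}
This is a channel, and it depends affinely on $h$. Expanding a Choi operator in the vectorized Kraus operators of $\cS$ shows that the $\cS_h$ are exactly the channels whose Choi operators are supported in that of $\cS$. If $\cS$ has Kraus rank $d_Ad_B$, every channel has this form.

\subsection{Information metrics and their identities}

\begin{definition}
For $\rho\ge0$ on $A$ and Hermitian $h\in\cK$, let $J_\rho(h)\coloneqq\int_0^1 j_{s,\rho}(h)\,ds$, where
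\begin{equation}\label{eq:j}
 j_{s,\rho}(h)\coloneqq\inf_{\substack{a,b\in\cK\\ a+b=h}}
 \left\{\frac{\Tr[\tau_\rho\, a^\dagger a]}{s}+\frac{\Tr[\tau_\rho\, bb^\dagger]}{1-s}\right\}.
\end{equation}
Define $K_\rho(h)$ in the same way, with $a$ and $b$ ranging over all of $\cL(F)$.
\end{definition}

Both are positive semidefinite quadratic forms in $h$. As functions of $\rho$ they are concave, monotone, and homogeneous of degree one. The choice $a=sh$ gives $j_{s,\rho}(h)\le\Tr[\tau_\rho h^2]$, and so
\begin{equation}\label{eq:sandwich}
 K_\rho(h)\le J_\rho(h)\le\Tr[\tau_\rho h^2].
\end{equation}

For faithful $\rho$, we can evaluate $J_\rho$ by simultaneously diagonalizing the two positive forms in~\eqref{eq:j}, as in the functional calculus of Pusz and Woronowicz~\cite{PW75}. This gives $\cK=\bigoplus_{u\in\mathbb R}\cK_u$, where
\begin{equation}
 \cK_u\coloneqq\{a\in\cK:\Tr[\tau_\rho ac]=e^{-u}\Tr[\tau_\rho ca]\ \text{for all }c\in\cK\},
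\end{equation}
and the summands are orthogonal for both forms. Complex conjugation shows that $\cK_u^\dagger=\cK_{-u}$. Write a Hermitian $f\in\cK$ as $\sum_uf_u$ with $f_u\in\cK_u$, and put $n_u\coloneqq\Tr[\tau_\rho f_u^\dagger f_u]$. Then $f_{-u}=f_u^\dagger$ and $n_{-u}=e^{-u}n_u$. Minimizing in each summand yields
\begin{equation}\label{eq:spectral}
 j_{s,\rho}(f)=\sum_u\frac{n_u}{s+(1-s)e^u},\qquad
 J_\rho(f)=n_0+2\sum_{u>0}\frac{u\,n_u}{e^u-1}.
\end{equation}
The same calculation on $\cL(F)$, in an eigenbasis of $\tau_\rho$ with eigenvalues $t_i$, gives
\begin{equation}\label{eq:KM}
 K_\rho(h)=\sum_{i,l}t_it_l\,\frac{\ln t_i-\ln t_l}{t_i-t_l}\,|h_{il}|^2 .
\end{equation}
Here and below, quotients are extended by continuity.

Suppose that a purification of a faithful $\rho$ is sent through $\cS_h$. Up to a fixed isometry and a transposition, the output is $\tau_\rho^{1/2}(I+h)\tau_\rho^{1/2}$. Hence $K_\rho$ is the Kubo--Mori metric of the output, which is the Hessian of the Umegaki relative entropy. The last member of~\eqref{eq:sandwich} is the Hessian of the Belavkin--Staszewski relative entropy. These are the metrics underlying the two bounds of~\cite{SHW26}.

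More generally, let the channels be $\cS_{\theta h_x}+o(\theta)$, used with a prior $p$, and put $\bar h_p\coloneqq\sum_xp_xh_x$. The Holevo information of the outputs satisfies
\begin{equation}\label{eq:taylor}
 \chi\ge\frac{\theta^2}{2}\sum_xp_xK_\rho(h_x-\bar h_p)+o(\theta^2).
\end{equation}
To see this, map the outputs into the support of the unperturbed output by a channel that acts trivially on that support. Then expand the entropies to second order and use~\eqref{eq:KM}.

\section{Reading capacity of channels}\label{sec:reading}

We use the model of~\cite{DW19,SHW26}. A cell is a finite family $\cN=\{\cN^x\}_{x\in\cX}$ of channels from $A$ to $B$. A message $m$ is stored as a word $x_1(m),\ldots,x_n(m)$. The reader prepares a message-independent state of $R_1A$, applies an arbitrary channel $R_iB\to R_{i+1}A$ after the $i$th cell, and finally measures $R_nB$. The memories $R_i$ have arbitrary finite dimensions. If $\rho_i^m$ is the state of $A$ entering cell $i$, the energy constraint is
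\begin{equation}
 \frac1n\sum_{i=1}^n\Tr[H\rho_i^m]\le E\qquad\text{for every }m.
\end{equation}

\begin{definition}
The reading capacity $R_{H,E}(\cN)$ is the supremum of the rates, in nats per cell, that such protocols achieve with maximal error probability tending to zero as $n\to\infty$. The non-adaptive capacity $R^{\rm na}_{H,E}(\cN)$ is defined in the same way for readers who prepare a joint state of all $n$ inputs and a reference system in advance.
\end{definition}

Throughout, we assume that $E>\lambda_{\min}(H)$. The unconstrained problem is the case $H=0$, $E=1$.

Our converses use a uniformly distributed message $M$. By Fano's inequality and data processing, it suffices to bound the average over cells of the increments $I(M;R_iB)-I(M;R_iA)$. Suppose that a channel $\cM$ and functions $c_x$ satisfy
\begin{equation}\label{eq:chain}
 D(\cN^x(\rho)\Vert\cM(\sigma))\le D(\rho\Vert\sigma)+c_x(\rho_A)
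\end{equation}
for all $x$ and all states $\rho,\sigma$ on $RA$. For an ensemble $\{p_m,\rho^m\}$, take $\sigma$ to be its average. Since the Holevo information is the minimum over $\sigma'$ of the mean relative entropy to $\sigma'$, we obtain
\begin{equation}\label{eq:step}
 I(M;RB)-I(M;RA)\le\sum_mp_m\,c_{x(m)}(\rho^m_A).
\end{equation}

Our lower bounds use the coding theorem for classical--quantum channels~\cite{Hol98,SW97}. If a fixed probe of $k$ cells carrying the same symbol produces Holevo information $\chi$, then $\chi/k$ is achievable non-adaptively, at the energy per cell of that probe. Different probes can be combined by time sharing.

\section{The reading capacity at low contrast}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cX$ be finite and $E>\lambda_{\min}(H)$. Let $\cN_\theta=\{\cS_{h_x(\theta)}\}_{x\in\cX}$, where $h_x(\theta)=\theta h_x+o(\theta)$ are Hermitian elements of $\cK$. Define
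\begin{align}
 r(\rho)&\coloneqq\inf_{\bar h=\bar h^\dagger\in\cK}\ \max_{x\in\cX}J_\rho(h_x-\bar h),\\
 C(E)&\coloneqq\sup\Big\{\sum_lq_l\,r(\rho_l):\ \sum_lq_l\Tr[H\rho_l]\le E\Big\},\label{eq:C}
\end{align}
where the supremum is over finite ensembles of states on $A$. Then, as $\theta\downarrow0$,
\begin{equation}
 R_{H,E}(\cN_\theta)=\frac{\theta^2}{2}\,C(E)+o(\theta^2),
\end{equation}
and $R^{\rm na}_{H,E}(\cN_\theta)$ has the same expansion.
\end{theorem}

The minimax theorem, and the fact that the mean minimizes a mean squared distance, give the equivalent expression
\begin{equation}\label{eq:variance}
 r(\rho)=\max_p\sum_xp_xJ_\rho(h_x-\bar h_p).
\end{equation}
For a binary cell with $h_\pm=\pm h$, we have $r(\rho)=J_\rho(h)$. This is concave in $\rho$, so time sharing is unnecessary:
\begin{equation}\label{eq:Cbinary}
 C(E)=\sup_{\Tr[H\rho]\le E}J_\rho(h).
\end{equation}
We prove the two halves of Theorem~\ref{thm:main} in the next two subsections.

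\subsection{Upper bound on the reading capacity}

We first show how an analytic family of approximate dilations produces a chain rule. Complex interpolation was used to prove data processing in~\cite{Bei13}, and it was used at the boundary of the strip to prove relative entropy inequalities in~\cite{Wil15}. Here the dilation itself depends on the complex parameter.

Write $z=y+it$ and consider the strip $0\le y\le1$. A smooth $\theta$-dependent matrix function on the strip, or on a boundary line, is called $O^*(\gamma)$ if it and its derivatives up to order two have norm at most $c\gamma(1+|t|)^c$, with $c$ independent of $\theta$.

\begin{lemma}\label{lem:interp}
Let $\cN$ and $\cM$ be channels depending on $\theta$, and let $\gamma=\gamma(\theta)>0$ tend to zero with $\theta$. Let $T(z)\colon A\to BF$ be entire in $z$, with $T=O^*(1)$. Suppose that
\begin{enumerate}
\item[(a)] $T(0)=U+O(\gamma)$ for a dilation $U$ of $\cN$;
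\item[(b)] $T(it)^\dagger T(it)=I+O^*(\gamma)$ as a function of $t$;
\item[(c)] $T(1+it)=\Gamma_tU'+L_t$, where $U'$ is a dilation of $\cM$, $\Gamma_t\in\cL(F)$, and both $\|\Gamma_t\|^2-1$ and $\|L_t\|$ are at most $c\gamma(1+|t|)^c$.
\end{enumerate}
Put $\cM^\gamma\coloneqq(1-\gamma)\cM+\gamma\cD$. Then, for all states $\rho,\sigma$ on $RA$,
\begin{equation}\label{eq:interp}
 D(\cN(\rho)\Vert\cM^\gamma(\sigma))\le D(\rho\Vert\sigma)-\frac{d}{dy}\|T(y)\|^2_{\rho_A}\Big|_{y=0}+O(\gamma),
\end{equation}
where the error term does not depend on $R$, $\rho$, or $\sigma$.
\end{lemma}

\begin{proof}
We begin by correcting $T$ at the origin. Add the constant $U-T(0)$ to $T$. For the resulting function, let $X$ be the derivative of $T(it)^\dagger T(it)$ at $t=0$. This operator is Hermitian and $O(\gamma)$. Now add $\frac i2zUX$, which cancels that derivative. These corrections preserve (b) and (c), and they change the derivative in~\eqref{eq:interp} by $O(\gamma)$. We may therefore assume that $T(0)=U$ and that $T(it)^\dagger T(it)-I$ vanishes to first order at $t=0$.

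We claim that, for some $\delta=O(\gamma)$ with $\delta>0$,
\begin{equation}\label{eq:lines}
 \|T(it)\|^2\le1+\delta(\cosh t-1),\qquad
 \cC_{T(1+it)}\le(1+\delta\cosh t)\,\cM^\gamma .
\end{equation}
The first bound is Taylor's theorem. For the second, use
\begin{equation}
 \cC_{T_1+T_2}\le(c_1+c_2)\big(\cC_{T_1}/c_1+\cC_{T_2}/c_2\big)\qquad(c_1,c_2>0)
\end{equation}
together with $\cC_{\Gamma_tU'}\le\|\Gamma_t\|^2\cM$ and $\cC_{L_t}\le d_Ad_B\|L_t\|^2\cD$. These give
\begin{equation}
 \cC_{T(1+it)}\le\left(\frac{\|\Gamma_t\|^2}{1-\gamma}+\frac{d_Ad_B\|L_t\|^2}{\gamma}\right)\cM^\gamma,
\end{equation}
and (c) completes the claim.

By mixing $\sigma$ with a vanishing amount of the maximally mixed state, we may assume that it is faithful. Then $\sigma'\coloneqq\cM^\gamma(\sigma)$ is faithful. Put $\rho'\coloneqq\cN(\rho)$, take powers on supports, and define the entire functions
\begin{equation}
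 \Upsilon(z)\coloneqq\sigma'^{-z/2}\,T(z)\,\sigma^{z/2}\rho^{(1-z)/2},\qquad
 f(z)\coloneqq\Tr\big[(U\rho^{1/2})^\dagger\rho'^{z/2}\,\Upsilon(z)\big].
\end{equation}
The Cauchy--Schwarz inequality gives $|f(z)|\le\|\rho'^{z/2}\Upsilon(z)\|_2$. For $z=it$, this is at most $\|T(it)\|$. For $z=1+it$, we have
\begin{equation}
 \Tr_F[\Upsilon\Upsilon^\dagger]\le\sigma'^{-z/2}\,\cC_{T(z)}(\sigma)\,\sigma'^{-\bar z/2}\le(1+\delta\cosh t)I,
\end{equation}
so that $|f(1+it)|^2\le1+\delta\cosh t$.

Since $\operatorname{Re}\cos z=\cos y\cosh t$ and $\cos1>1/2$, the function $f(z)\exp[\delta(1-z-\cos z)]$ is bounded on the strip and has modulus at most one on both boundary lines. By the three-lines theorem, its modulus is at most one on the whole strip.

The support projection of $\rho'$ fixes $U\rho^{1/2}$. Hence $f(0)=1$, and it follows that $\operatorname{Re}f'(0)\le\delta$. The same fact, with $U^\dagger U=I$, gives
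\begin{equation}
 f'(0)=\tfrac12D(\rho'\Vert\sigma')-\tfrac12D(\rho\Vert\sigma)+\Tr[\rho_AT(0)^\dagger T'(0)].
\end{equation}
Taking twice the real part proves~\eqref{eq:interp}.
\end{proof}

We now construct a family $T(z)$ whose cost is governed by $J$. The operators $U_\theta$ below will equal $V$ in the proof of Theorem~\ref{thm:main}. The extra freedom is needed in Section~\ref{sec:binary}.

\begin{proposition}\label{prop:chain}
Let $h,\bar h\in\cK$ be Hermitian, let $\omega$ be a faithful state on $A$, and let $\epsilon>0$. There is an operator $Q\ge0$ on $F$ with
\begin{equation}\label{eq:Qcost}
 \Tr[\tau_\omega Q]\le\tfrac12J_\omega(h-\bar h)+\epsilon
\end{equation}
and the following property. Suppose that $U_\theta=V+O(\theta^2)$, that the channel $\cN$ has a dilation $(I+\theta h)^{1/2}U_\theta+O(\theta^3)$, and that $(I+\theta\bar h)^{1/2}U_\theta$ is a dilation of the channel $\cM$. Then, uniformly over $R$ and states $\rho,\sigma$ on $RA$,
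\begin{equation}\label{eq:localchain}
 D\big(\cN(\rho)\Vert\cM^{\theta^3}(\sigma)\big)\le D(\rho\Vert\sigma)+\theta^2\Tr[\tau_{\rho_A}Q]+O(\theta^3).
\end{equation}
\end{proposition}

\begin{proof}
\emph{First-order term.} Decompose $h-\bar h=\sum_uf_u$ with respect to $\omega$, as in~\eqref{eq:spectral}. Choose a small $\alpha_0>0$, less than $|u|/2$ for every nonzero $u$ that occurs. Set
\begin{equation}
 g_{-u/2}\coloneqq-\frac{f_u}{2\sinh(u/2)}\quad(u\neq0),\qquad
 g_{\pm\alpha_0}\coloneqq\pm\frac{f_0}{4\sinh\alpha_0},\qquad
 g(z)\coloneqq\sum_\alpha e^{\alpha(1-z)}g_\alpha .
\end{equation}
The sum is finite, $g$ takes values in $\cK$, and $g_{-\alpha}=-g_\alpha^\dagger$. Consequently,
\begin{equation}\label{eq:g}
 g(1+it)+g(1+it)^\dagger=0,\qquad
 g(0)+g(0)^\dagger=\sum_\alpha2\sinh(\alpha)\,g_\alpha=h-\bar h .
\end{equation}

\emph{Second-order term.} With $d\coloneqq\alpha-\beta$ in each summand, define
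\begin{equation}
 P(y+it)\coloneqq\sum_{\alpha,\beta}\frac{e^{\alpha+\beta}\sinh(d(1-y))+\sinh(dy)}{\sinh d}\,e^{idt}\,g_\alpha^\dagger g_\beta .
\end{equation}
This function is Hermitian, harmonic, and bounded on the strip. It equals $g^\dagger g$ on both boundary lines. It is a linear combination of the functions $e^{dz}$, $e^{-d\bar z}$, $z$, $\bar z$, and $1$. Taking its holomorphic part and half of its constant term, we obtain an entire function $\xi=O^*(1)$ with $\xi+\xi^\dagger=P$. Let
\begin{equation}
 Q\coloneqq\partial_y(P-g^\dagger g)\big|_{z=0}=\sum_{\alpha,\beta}q(\alpha,\beta)\,g_\alpha^\dagger g_\beta,
\end{equation}
where
\begin{equation}
 q(\alpha,\beta)=(\alpha+\beta)e^{\alpha+\beta}+\frac{d}{\sinh d}\big(1-e^{\alpha+\beta}\cosh d\big).
\end{equation}
For each vector $v$, the function $\|gv\|^2-\langle v,Pv\rangle$ is bounded and subharmonic on the strip and vanishes on its boundary. It is therefore nonpositive, which shows that $Q\ge0$.

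\emph{The cost.} Different spaces $\cK_u$ are orthogonal, so they contribute separately to $\Tr[\tau_\omega Q]$. We have $q(\alpha,\alpha)=1+(2\alpha-1)e^{2\alpha}$ and $n_{-u}=e^{-u}n_u$. For $u>0$, the pair $\pm u$ therefore contributes
\begin{equation}
 n_u\,\frac{[1-(1+u)e^{-u}]+e^{-u}[1+(u-1)e^u]}{4\sinh^2(u/2)}=\frac{u\,n_u}{e^u-1}.
\end{equation}
Since $q(\alpha,-\alpha)=-2\alpha\tanh\alpha$, the component $f_0$ contributes
\begin{equation}
 n_0\,\frac{q(\alpha_0,\alpha_0)+q(-\alpha_0,-\alpha_0)+4\alpha_0\tanh\alpha_0}{16\sinh^2\alpha_0},
\end{equation}
which tends to $n_0/2$ as $\alpha_0\to0$. Comparison with~\eqref{eq:spectral} proves~\eqref{eq:Qcost} for small $\alpha_0$, which we now fix.

\emph{The dilations.} Put $Y\coloneqq(I+\theta\bar h)^{1/2}$ and
\begin{equation}
 \Gamma(z)\coloneqq I+\theta\,Y^{-1}g(z)Y^{-1}-\theta^2\xi(z),\qquad T(z)\coloneqq\Gamma(z)YU_\theta .
\end{equation}
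Multiplying out gives
\begin{equation}\label{eq:GG}
 Y\Gamma^\dagger\Gamma Y=Y^2+\theta(g+g^\dagger)+\theta^2(g^\dagger g-P)+O^*(\theta^3).
\end{equation}
At $z=0$, this is $I+\theta h+O(\theta^3)$ by~\eqref{eq:g}. The polar decomposition shows that $\Gamma(0)Y$ equals a unitary on $F$ times $(I+\theta h)^{1/2}$, up to $O(\theta^3)$. This is condition (a) of Lemma~\ref{lem:interp}, with $\gamma=\theta^3$. On the line $y=1$, Eq.~\eqref{eq:GG} gives $\Gamma^\dagger\Gamma=I+O^*(\theta^3)$, which implies (c).

Finally, $YU_\theta$ is an isometry, and $U_\theta^\dagger gU_\theta=O^*(\theta^2)$ because $g$ takes values in $\cK$. Hence
\begin{equation}
 T^\dagger T=I+\theta^2V^\dagger(g^\dagger g-P)V+O^*(\theta^3)
\end{equation}
on the strip. This gives (b), and it turns~\eqref{eq:interp} into~\eqref{eq:localchain}.
\end{proof}

We also need a crude bound, which follows from classical simulation as in~\cite{DKG12}. Let $0<c\coloneqq\|h\|\le1$. Both $\cS_h$ and $\cS$ are mixtures of the two channels $\cS_{\pm h/c}$, with weights $(1\pm c)/2$ and $1/2$, respectively. The relative entropy of these weights is at most $c^2$. By data processing,
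\begin{equation}\label{eq:crude}
 D(\cS_h(\rho)\Vert\cS(\sigma))\le D(\rho\Vert\sigma)+\|h\|^2 .
\end{equation}

One obstacle remains. In Theorem~\ref{thm:main}, the center $\bar h$ depends on the probe. In~\eqref{eq:step}, one comparison channel must serve all messages, although the probe may depend on the message. We remove this dependence by conditioning, in the spirit of the wringing method~\cite{Ahl82}.

\medskip
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{A finite list of chain rules.} The function $C$ is finite, concave, and nondecreasing on $[\lambda_{\min}(H),\infty)$, and $E$ is an interior point. There is thus $\mu\ge0$ such that, for all states $\omega$,
\begin{equation}
 r(\omega)\le\Lambda(\omega)\coloneqq C(E)+\mu(\Tr[H\omega]-E).
\end{equation}
Fix $\epsilon>0$. For each state $\omega$, there are a center $\bar h$ and operators $Q_x$, obtained from Proposition~\ref{prop:chain} for the pairs $(h_x,\bar h)$, such that
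\begin{equation}\label{eq:cover}
 \Tr[\tau_\omega Q_x]<\tfrac12\Lambda(\omega)+\epsilon\qquad\text{for all }x.
\end{equation}
For faithful $\omega$ this is immediate. Otherwise, apply the proposition at $\omega'=(1-\epsilon')\omega+\epsilon'I/d_A$ with accuracy $\epsilon'$, use $Q_x\ge0$ and $\omega\le\omega'/(1-\epsilon')$, and take $\epsilon'$ small. Condition~\eqref{eq:cover} is open in $\omega$. By compactness, finitely many choices $(\bar h,\{Q_x\})$ cover all states. In particular, the norms $\|Q_x\|$ and the error terms in~\eqref{eq:localchain} are bounded uniformly over the list.

\emph{A more informative cell.} Fix $0<\eta<1/2$. Put $\theta'\coloneqq\theta/(1-2\eta)$ and $e_x\coloneqq h_x(\theta)-\theta h_x=o(\theta)$. Then
\begin{equation}
 \cS_{h_x(\theta)}=(1-2\eta)\,\cS_{\theta'h_x}+\eta\,\cS_{e_x/\eta}+\eta\,\cS .
\end{equation}
Implement each cell by choosing one of these three branches independently. In the third branch, apply $V$ and measure $F$ with a fixed informationally complete measurement. Let $Z_i$ record the branch used in cell $i$ and the outcome, if any.

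Run the given protocol while keeping these records aside. Averaging over the records reproduces the original protocol. Thus $I_i\coloneqq I(M;Z^iR_iB)$ satisfies $I(M;R_nB)\le I_n$. Set $I_0\coloneqq0$.

Given $M=m$ and $Z^{i-1}=\zeta$, let $\rho_i^{m,\zeta}$ be the state of $A$ entering cell $i$. Let $\rho_i^\zeta$ be its average over $m$, conditioned on $\zeta$. Write $\tau_i^{m,\zeta}$ and $\tau_i^\zeta$ for the corresponding states $\tau_\rho$. Data processing and the chain rule for mutual information give
\begin{equation}
 I_i-I_{i-1}\le I(M;Z_iR_iB\,|\,Z^{i-1})-I(M;R_iA\,|\,Z^{i-1}).
\end{equation}
The right-hand side is the weighted average of the increments in the three branches. The third increment is nonpositive, because that branch does not depend on the symbol. By~\eqref{eq:step} and~\eqref{eq:crude}, the second is $o(\theta^2)$ and the first is $O(\theta^2)$. Hence
\begin{equation}\label{eq:apriori}
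 I_n\le c_1n\theta^2 .
\end{equation}
Here and below, constants and error terms may depend on $\epsilon$ and $\eta$, but not on $n$ or the protocol.

\emph{The records predict the environment.} Pinsker's inequality and informational completeness give a constant $c_2>0$ with
\begin{equation}
 I(M;Z_i\,|\,Z^{i-1})\ge c_2\,\eta\ \mathbb E\,\|\tau_i^{m,\zeta}-\tau_i^\zeta\|_1^2 .
\end{equation}
The left-hand sides sum to $I(M;Z^n)\le I_n$. By~\eqref{eq:apriori} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:predict}
 \frac1n\sum_{i=1}^n\mathbb E\,\|\tau_i^{m,\zeta}-\tau_i^\zeta\|_1=O(\theta).
\end{equation}

\emph{The sharp bound.} For each $i$ and $\zeta$, choose from the finite list a center and operators $Q_x$ that satisfy~\eqref{eq:cover} at $\omega=\rho_i^\zeta$. This choice does not depend on $m$. Apply~\eqref{eq:step} and Proposition~\ref{prop:chain}, with $\theta'$ in place of $\theta$ and $U_{\theta'}=V$. The increment in the first branch is at most
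\begin{equation}
 \theta'^2\,\mathbb E\Tr\big[\tau_i^{m,\zeta}Q_{x_i(m)}\big]+O(\theta^3)
 \le\theta'^2\,\mathbb E\Big[\tfrac12\Lambda(\rho_i^\zeta)+\epsilon+c_3\|\tau_i^{m,\zeta}-\tau_i^\zeta\|_1\Big]+O(\theta^3).
\end{equation}
The energy constraint gives $\frac1n\sum_i\mathbb E\,\Lambda(\rho_i^\zeta)\le C(E)$. Summing over $i$ and using~\eqref{eq:predict}, we find
\begin{equation}
 \frac{I_n}{n}\le\frac{\theta^2}{1-2\eta}\Big(\tfrac12C(E)+\epsilon\Big)+o(\theta^2).
\end{equation}
By Fano's inequality, the capacity obeys the same bound. Divide by $\theta^2$, let $\theta\downarrow0$, and then let $\epsilon,\eta\downarrow0$.
\end{proof}

\subsection{Lower bound on the reading capacity}

The only difference between $K_\rho$ and $J_\rho$ is the constraint $a,b\in\cK$ in~\eqref{eq:j}. We show that a suitable probe of many cells enforces this constraint. The probe is a localized version of the de Finetti state of~\cite{CKR09}. The proof combines Hoeffding's projection onto one-body terms~\cite{Hoe48} with the integration by parts behind the van Trees inequality~\cite{GL95}.

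For $h\in\cL(F)$ and $W\colon A\to BF$, write
\begin{equation}
 h^{(k)}\coloneqq\sum_{i=1}^kI^{\otimes(i-1)}\otimes h\otimes I^{\otimes(k-i)},\qquad
 W^{(k)}\coloneqq\sum_{i=1}^kV^{\otimes(i-1)}\otimes W\otimes V^{\otimes(k-i)} .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $\rho$ be a faithful state on $A$, and let $0<\epsilon<1/2$. For all large $k$, there are a faithful state $\rho_k$ on $A^k$ with all one-cell marginals equal to $\rho$, and an adjoint-preserving linear map $\Phi\colon\cL(F^k)\to\cK$, with the following properties. First, $\Phi(h^{(k)})=h$ for $h\in\cK$. Second,
\begin{equation}\label{eq:probe}
 \|W^{(k)}-aV^{\otimes k}\|^2_{\rho_k}\ge(1-2\epsilon)\,k\,\|W-\Phi(a)V\|_\rho^2
\end{equation}
for all $a\in\cL(F^k)$ and all $W$ with $V^\dagger W=0$.
\end{lemma}

\begin{proof}
On the affine space of unit-trace Hermitian operators on $A$, choose a probability measure $d\nu=\varphi(\omega)^2d\omega$. We take $\varphi$ to be smooth, real, symmetric about $\rho$, and compactly supported in $\{\omega\ge(1-\epsilon)\rho\}$. Set $\rho_k\coloneqq\int\omega^{\otimes k}d\nu$.

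For $a\in\cL(F^k)$, let $m_a(\omega)\coloneqq\Tr[\tau_\omega^{\otimes k}a]$. Define $a_{i,\omega}\in\cL(F)$ by taking the expectation of $a$ in $\tau_\omega$ on every factor except the $i$th, and then subtracting $m_a(\omega)I$. Put
\begin{equation}
 \bar a\coloneqq\frac1k\sum_{i=1}^k\int a_{i,\omega}\,d\nu,\qquad \|m_a\|^2\coloneqq\int|m_a|^2d\nu .
\end{equation}
Choose an adjoint-closed complement of $\cK$ in $\cL(F)$ that contains $I$. Let $\Phi(a)$ be the projection of $\bar a$ onto $\cK$ along this complement. Elements of $\cK$ have zero expectation in every $\tau_\omega$, so $\Phi(h^{(k)})=h$.

For the inner product that defines $\|\cdot\|_\omega$, the operator $V$ is a unit vector orthogonal to $W$. Project $W^{(k)}-aV^{\otimes k}$ onto $V^{\otimes k}$ and onto the $k$ subspaces $V^{\otimes(i-1)}\otimes V^\perp\otimes V^{\otimes(k-i)}$. These are mutually orthogonal, so
\begin{equation}
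 \|W^{(k)}-aV^{\otimes k}\|^2_{\omega^{\otimes k}}\ge|m_a(\omega)|^2+\sum_{i=1}^k\|W-a_{i,\omega}V\|_\omega^2 .
\end{equation}
Integrate, and use $\omega\ge(1-\epsilon)\rho$ and convexity, to obtain
\begin{equation}\label{eq:hoeffding}
 \|W^{(k)}-aV^{\otimes k}\|^2_{\rho_k}\ge\|m_a\|^2+(1-\epsilon)\,k\,\|W-\bar aV\|_\rho^2 .
\end{equation}

For a traceless Hermitian direction $\Delta$, we have $\partial_\Delta m_a=\sum_i\Tr[\Delta V^\dagger a_{i,\omega}V]$. Integration by parts gives
\begin{equation}
 k\Tr[\Delta V^\dagger\bar aV]=\int(\partial_\Delta m_a)\,\varphi^2d\omega=-2\int m_a\,\varphi\,\partial_\Delta\varphi\,d\omega .
\end{equation}
Hence the traceless part of $V^\dagger\bar aV$ is $O(\|m_a\|/k)$. The linear map that sends $b\in\cL(F)$ to the traceless part of $V^\dagger bV$ has kernel $\cK+\mathbb CI$. It follows that $\bar a=\Phi(a)+\lambda I+e$, with $\lambda\in\mathbb C$ and $\|e\|\le c\|m_a\|/k$, where $c$ is independent of $a$ and $k$.

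Since $V$ is orthogonal to $W-\Phi(a)V$, dropping the term $\lambda I$ cannot increase the norm. Therefore
\begin{equation}
 \|W-\Phi(a)V\|_\rho\le\|W-\bar aV\|_\rho+c\|m_a\|/k .
\end{equation}
By the Cauchy--Schwarz inequality, the square of the right-hand side is at most $\frac1{(1-\epsilon)k}+\frac{c^2}{k^2}$ times the right-hand side of~\eqref{eq:hoeffding}. This proves~\eqref{eq:probe} for large $k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\rho$ be faithful, and fix $k$, $\rho_k$, and $\Phi$ from Lemma~\ref{lem:probe}. The isometry $V^{\otimes k}$ is a minimal dilation of $\cS^{\otimes k}$. Let $\tau_k$ and $K_{\rho_k}$ be the corresponding environment state and metric. Taking $W=0$ in~\eqref{eq:probe} gives
\begin{equation}
 \Tr[\tau_k\,a^\dagger a]\ge(1-2\epsilon)\,k\Tr[\tau_\rho\,\Phi(a)^\dagger\Phi(a)].
\end{equation}
Applying this to $b^\dagger$ gives the analogous bound for $\Tr[\tau_k\,bb^\dagger]$. The map $\Phi$ sends every decomposition $h^{(k)}=a+b$ in $\cL(F^k)$ to a decomposition of $h$ in $\cK$. Consequently,
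\begin{equation}\label{eq:KJ}
 K_{\rho_k}(h^{(k)})\ge(1-2\epsilon)\,k\,J_\rho(h)\qquad\text{for all Hermitian }h\in\cK .
\end{equation}

Write each symbol in $k$ consecutive cells, and probe them with a purification of $\rho_k$. To first order in $\theta$, the symbol $x$ perturbs $\cS^{\otimes k}$ in the direction $h_x^{(k)}$. By~\eqref{eq:taylor}, \eqref{eq:variance}, and~\eqref{eq:KJ}, the rate
\begin{equation}
 \tfrac12(1-2\epsilon)\,r(\rho)\,\theta^2+o(\theta^2)
\end{equation}
is achievable non-adaptively, at energy $\Tr[H\rho]$ per cell.

Now take any ensemble that is feasible in~\eqref{eq:C}. Replace each $\rho_l$ by $(1-\epsilon)\rho_l+\epsilon\rho_*$, where $\rho_*$ is a faithful state of energy less than $E$. The states become faithful, and the energy constraint becomes strict. By monotonicity, each $r(\rho_l)$ loses at most a factor $1-\epsilon$. Time sharing, followed by $\epsilon\downarrow0$, gives $\liminf_{\theta\downarrow0}R^{\rm na}_{H,E}(\cN_\theta)/\theta^2\ge C(E)/2$.
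\end{proof}

\subsection{Reading capacity of binary cells with moving support}\label{sec:binary}

Theorem~\ref{thm:main} does not cover unitary or pure-loss cells, whose Choi supports move with the symbol. We now treat such cells for two symbols.

Let $\phi\mapsto V_\phi$ be a $C^3$ curve of isometries from $A$ to $BF$, such that $V_0=V$ is a minimal dilation. Every $C^3$ curve of channels of constant Kraus rank has such dilations near $\phi=0$. Let $\dot V$ be the derivative at zero, and define
\begin{equation}
 \cW\coloneqq\{W=\dot V-aV:\ a\in\cL(F),\ V^\dagger W=0\},\qquad G\coloneqq iV^\dagger\dot V .
\end{equation}
The operator $G$ is Hermitian. The set $\cW$ is empty exactly when
\begin{equation}
 \kappa\coloneqq\min_{b=b^\dagger\in\cL(F)}\|G-V^\dagger bV\|
\end{equation}
is positive. This is the condition of Zhou and Jiang for Heisenberg scaling in estimation~\cite{ZJ21}. For reading, the complementary case splits in two.

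\begin{theorem}\label{thm:binary}
Let $V_\phi$ be as above, let $\cN_\theta=\{\cC_{V_\theta},\cC_{V_{-\theta}}\}$, and let $E>\lambda_{\min}(H)$. The following hold as $\theta\downarrow0$.
\begin{enumerate}
\item[(i)] If $0\in\cW$, write $\dot V=aV$ and put $h\coloneqq a+a^\dagger$. Then $h\in\cK$ and
\begin{equation}
 R_{H,E}(\cN_\theta)=\frac{\theta^2}{2}\sup_{\Tr[H\rho]\le E}J_\rho(h)+o(\theta^2).
\end{equation}
\item[(ii)] If $\cW$ is nonempty and $0\notin\cW$, then
\begin{equation}
 R_{H,E}(\cN_\theta)=\big(w(E)+o(1)\big)\,\theta^2\ln\frac1{\theta^2},\qquad
 w(E)\coloneqq\sup_{\Tr[H\rho]\le E}\ \inf_{W\in\cW}\|W\|^2_\rho>0 .
\end{equation}
\item[(iii)] If $\cW$ is empty, then $R_{H,E}(\cN_\theta)=\Theta(\theta)$. Without an energy constraint, for all small $\theta$,
\begin{equation}
 1.07\,\kappa\theta\le R(\cN_\theta)\le1.33\,\kappa\theta .
\end{equation}
\end{enumerate}
All three statements also hold for the non-adaptive capacity.
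\end{theorem}

\begin{proof}
Suppose that $W=\dot V-aV\in\cW$. Then $V^\dagger aV=V^\dagger\dot V$ is anti-Hermitian, so $a+a^\dagger\in\cK$. Multiplying $V_\phi$ by the unitary $e^{-\phi(a-a^\dagger)/2}$ on $F$ changes neither the channels nor $\cW$. For any chosen $W\in\cW$, we may therefore assume that
\begin{equation}\label{eq:gauge}
 \dot V=aV+W,\qquad a=a^\dagger\in\cK,\qquad V^\dagger\dot V=0 .
\end{equation}

\emph{Case (i).} Take $W=0$ in~\eqref{eq:gauge}, so that $\dot V=\frac12hV$. The two channels are $\cS_{\pm\theta h}+O(\theta^2)$. The proof of the lower bound in Theorem~\ref{thm:main} applies unchanged, because~\eqref{eq:taylor} allows arbitrary errors of size $o(\theta)$.

For the upper bound, the curve $\tilde V_\phi\coloneqq(I+\phi h)^{-1/2}V_\phi$ has zero derivative at $\phi=0$. Thus $\tilde V_\theta=V+O(\theta^2)$ and $\tilde V_{-\theta}=\tilde V_\theta+O(\theta^3)$. Moreover,
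\begin{equation}
 \tilde V_\theta^\dagger\tilde V_\theta=I-\theta\,\tilde V_\theta^\dagger h\tilde V_\theta=I+O(\theta^3).
\end{equation}
The isometry $U_\theta$ in the polar decomposition of $\tilde V_\theta$ therefore satisfies
\begin{equation}
 U_\theta=V+O(\theta^2),\qquad V_{\pm\theta}=(I\pm\theta h)^{1/2}U_\theta+O(\theta^3).
\end{equation}
Apply Proposition~\ref{prop:chain} with $\bar h=0$, and form a finite list satisfying~\eqref{eq:cover} as before. All its members use the same comparison channel. Hence~\eqref{eq:chain} holds with $c_\pm(\rho)=\theta^2(\frac12\Lambda(\rho)+\epsilon)+O(\theta^3)$. Summing~\eqref{eq:step} and using~\eqref{eq:Cbinary} proves the claim.

\emph{Case (ii), upper bound.} Take any $W\in\cW$, and assume~\eqref{eq:gauge}. Put $\ell\coloneqq\ln(1/\theta)$ and $N\coloneqq V^\dagger aW$, and define
\begin{gather}
 X(z)\coloneqq(1-z)aV+e^{-\ell z}W,\qquad \psi(z)\coloneqq(1+z)e^{-\ell z}-1,\\
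 T(z)\coloneqq V_\theta+\theta\big(X(z)-X(0)\big)-\theta^2\psi(z)\,VN .
\end{gather}
We have $T(0)=V_\theta$, $X(0)=\dot V$, and $V^\dagger X(z)=0$. Expanding, and using $V_\theta^\dagger V_\theta=I$, gives
\begin{equation}
 T^\dagger T=I+\theta^2\big[X^\dagger X-X(0)^\dagger X(0)-\psi N-\bar\psi N^\dagger\big]+O^*(\theta^3\ell^2).
\end{equation}
At $z=it$, the bracket equals $t^2V^\dagger a^2V$. Its derivative in $y$ at $z=0$ is $-2\ell\,W^\dagger W+O(1)$. On the other boundary line,
\begin{equation}
 T(1+it)=(I-i\theta ta)V+O\big(\theta^2(1+|t|)\big),\qquad \|I-i\theta ta\|^2\le1+\theta^2t^2\|a\|^2 .
\end{equation}
Lemma~\ref{lem:interp} thus applies with $\cM=\cS$ and $\gamma=\theta^2$. Replacing $(a,W)$ by $(-a,-W)$ treats $V_{-\theta}$. We obtain
\begin{equation}\label{eq:logchain}
 D\big(\cC_{V_{\pm\theta}}(\rho)\Vert\cS^{\theta^2}(\sigma)\big)\le D(\rho\Vert\sigma)+\|W\|^2_{\rho_A}\,\theta^2\ln\frac1{\theta^2}+O(\theta^2).
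\end{equation}
By the minimax theorem, for each $\epsilon>0$ there is $W\in\cW$ with $\|W\|_\rho^2\le w(E)+\epsilon$ whenever $\Tr[H\rho]\le E$. The cost in~\eqref{eq:logchain} is linear in $\rho_A$, and the average input of a protocol satisfies the energy constraint. Summing~\eqref{eq:step} gives the upper bound.

\emph{Case (ii), lower bound.} Continue to assume~\eqref{eq:gauge}. Let $\rho$ be faithful. Repeat each symbol $k$ times and use the probe of Lemma~\ref{lem:probe}. Regard the output vector for parameter $\phi$ as a matrix $\Psi_\phi$, with columns indexed by $F^k$. The reader's state is $\varrho_\phi=\Psi_\phi\Psi_\phi^\dagger$.

The matrix $\Psi_0^\dagger\Psi_0$ is positive definite, so the entropy $S(\varrho_\phi)$ is $C^2$ near zero. Its average over $\phi=\pm\theta$ is therefore $S(\varrho_0)+O(\theta^2)$.

Let $\Pi$ project onto $\ker\varrho_0$. The average state is $\varrho_0+O(\theta^2)$, and its compression to $\ker\varrho_0$ is $\theta^2\Pi\dot\Psi\dot\Psi^\dagger\Pi+O(\theta^3)$. Its large eigenvalues differ from those of $\varrho_0$ by $O(\theta^2)$. Its small eigenvalues agree with those of the compression up to $O(\theta^4)$. The Holevo information is thus
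\begin{equation}
 \chi=\|\Pi\dot\Psi\|_2^2\ \theta^2\ln\frac1{\theta^2}+O(\theta^2).
\end{equation}
Multiplying $\Psi_0$ on the right corresponds to acting on $F^k$. By~\eqref{eq:probe}, applied to $\dot V$,
\begin{equation}
 \|\Pi\dot\Psi\|_2^2=\min_{b\in\cL(F^k)}\|\dot V^{(k)}-bV^{\otimes k}\|^2_{\rho_k}\ge(1-2\epsilon)\,k\inf_{W\in\cW}\|W\|_\rho^2 .
\end{equation}
As before, faithful states suffice in the supremum defining $w(E)$, which proves the lower bound. Also, $w(E)>0$, because $\cW$ is closed, $0\notin\cW$, and some faithful state is feasible.

\emph{Case (iii), upper bound.} Multiplying $V_\phi$ by $e^{i\phi b}$ replaces $G$ by $G-V^\dagger bV$, so we may assume that $\|G\|=\kappa$. Write $V_\phi=V'_\phi e^{-i\phi G}$. Then $V^\dagger\dot V'=0$. By~\eqref{eq:logchain} and~\eqref{eq:step}, the channels $\cC_{V'_{\pm\theta}}$ increase the Holevo information by at most $O(\theta^2\ln(1/\theta))$.

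For the unitary part we use the following result~\cite{CLVV03,CLV04}. Under a Hamiltonian $X\otimes Y$ with $\|X\|,\|Y\|\le1$, the entanglement entropy of a bipartite pure state, with arbitrary local ancillas, grows at a rate of at most
\begin{equation}
 \beta\coloneqq\max_{0<p<1}2\sqrt{p(1-p)}\,\ln\frac p{1-p}=1.325\ldots
\end{equation}
Purify the ensemble as $\sum_m\sqrt{p_m}\,|m\rangle|\psi^m\rangle$, and put $X\coloneqq\sum_mx(m)|m\rangle\langle m|$, where $x(m)=\pm1$ is the symbol. The unitaries $e^{\mp i\theta G}$ preserve the entropy of each $\rho^m$. The change in the Holevo information is thus the change in the entropy of $RA$ under $e^{-i\theta X\otimes G}$, which is at most $\beta\kappa\theta$. Hence $R_{H,E}(\cN_\theta)\le\beta\kappa\theta+O(\theta^2\ln(1/\theta))$.

\emph{Case (iii), lower bound.} We use an error-correcting code of the kind used in~\cite{ZJ21}. By duality, there is a Hermitian $\Delta$ with $\|\Delta\|_1=2$, $\Tr[\Delta G]=2\kappa$, and $\Tr[\Delta V^\dagger bV]=0$ for all $b$. Its positive and negative parts are states $\omega_0,\omega_1$ with $\tau_{\omega_0}=\tau_{\omega_1}$. Choose purifications $\psi_0,\psi_1$ with orthogonal supports on the reference system.

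Repeat each symbol $k=\lfloor\pi/(6\kappa\theta)\rfloor$ times, and use the probe $(\psi_0^{\otimes k}+\psi_1^{\otimes k})/\sqrt2$. Since $\langle V\psi_l,V_{\pm\theta}\psi_l\rangle=1\mp i\theta\Tr[\omega_lG]+O(\theta^2)$, we have, in norm,
\begin{equation}
 (V_{\pm\theta}\psi_l)^{\otimes k}=e^{\mp ik\theta\Tr[\omega_lG]}(V\psi_l)^{\otimes k}+O(\sqrt\theta).
\end{equation}
The two vectors $(V\psi_l)^{\otimes k}$ purify the same environment state and have orthogonal supports on the reader's side. An isometry of the reader therefore maps them to $|l\rangle$ tensored with a common vector.

The reader obtains a qubit whose state tends to $(|0\rangle+e^{\pm i\pi/3}|1\rangle)/\sqrt2$. The Holevo information of this pair is $\ln4-\frac34\ln3$, and $\frac6\pi(\ln4-\frac34\ln3)>1.07$. Under an energy constraint, use this code on a fixed positive fraction of the cells and send a ground state into the others.
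\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Qubit phase channels}

Consider a noisy version of the phase memory of~\cite{LP17,SHW26}. The two channels preserve $|0\rangle\langle0|$ and $|1\rangle\langle1|$, and they multiply $|0\rangle\langle1|$ by $\lambda e^{\mp i\theta}$, where $0<\lambda<1$. Let $H=|1\rangle\langle1|$ and $0<E\le1/2$. The Choi support does not depend on $\theta$, so Theorem~\ref{thm:main} applies.

Take $V|l\rangle=|l\rangle|e_l\rangle$, where $e_0,e_1$ are real qubit vectors with Bloch vectors $(\pm\sqrt{1-\lambda^2},0,\lambda)$ and overlap $\lambda$. Let $\mathsf Y,\mathsf Z$ be the Pauli matrices on $F$. Then $\cK$ is spanned by $\mathsf Y$ and $\mathsf Z'\coloneqq(\mathsf Z-\lambda I)/\sqrt{1-\lambda^2}$, and $h=\lambda\mathsf Y/\sqrt{1-\lambda^2}$.

With $v\coloneqq1-2\Tr[H\rho]$, the operators $\mathsf Y^2$, $\mathsf Z'^2$, and $\mathsf Y\mathsf Z'$ have expectations $1$, $1$, and $iv$ in $\tau_\rho$. The forms in~\eqref{eq:j} are therefore diagonal in the basis $\mathsf Y\pm i\mathsf Z'$. Define
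\begin{equation}
 \Omega(s)\coloneqq(1-s^2)\,\frac{\artanh s}{s},
\end{equation}
which decreases strictly from $1$ to $0$ on $[0,1]$. Equations~\eqref{eq:spectral} and~\eqref{eq:KM} give
\begin{equation}\label{eq:three}
 \big(K_\rho(h),\ J_\rho(h),\ \Tr[\tau_\rho h^2]\big)
 =\frac{\lambda^2}{1-\lambda^2}\Big(\Omega\big(\sqrt{\lambda^2+v^2(1-\lambda^2)}\big),\ \Omega(v),\ 1\Big).
\end{equation}
The adaptive capacity is
\begin{equation}
 R_{H,E}=\frac{\lambda^2\theta^2}{2(1-\lambda^2)}\,\Omega(1-2E)+o(\theta^2).
\end{equation}
For $\lambda=0.9$ and $E=0.1$, the three coefficients in~\eqref{eq:three} are in the ratio $0.143:0.494:1$. At the optimal probe, $J_\rho(h)/K_\rho(h)$ diverges as $\lambda\to1$, and $\Tr[\tau_\rho h^2]/J_\rho(h)$ diverges as $E\to0$. Each inequality in~\eqref{eq:sandwich} can thus be loose by an arbitrarily large factor. At $E=1/2$, the Belavkin--Staszewski coefficient is exact.

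The noiseless cell with phase difference $\vartheta$ is equivalent to $V_\phi=e^{-i\phi\mathsf Z}$, with $\mathsf Z$ now acting on $A$ and $\theta=\vartheta/4$. It falls under Theorem~\ref{thm:binary}(iii), with $\kappa=1$. For small $\vartheta$, its unconstrained capacity lies between $0.267\,\vartheta$ and $0.333\,\vartheta$ nats.

\subsection{Loss--dephasing channels}

Consider the loss--dephasing channels of~\cite{SHW26} on inputs with at most $n_{\max}$ photons, with transmissivity strictly between zero and one. Suppose first that the dephasing is nonzero. The Gaussian dephasing kernel is positive definite, so the Choi support is spanned by the vectors $|n\rangle|n-l\rangle$ with $0\le l\le n\le n_{\max}$. This space does not depend on the parameters. Theorem~\ref{thm:main} therefore covers every finite alphabet of small changes in transmissivity, dephasing strength, and phase.

Without dephasing, the support moves. Write the transmissivity as $\cos^2(\phi_0+\phi)$ and use the beam-splitter dilation. Then $V^\dagger\dot V=0$, and $\dot V^\dagger\dot V$ is the photon number $\hat n$. The map $a\mapsto V^\dagger aV$ is triangular in the number basis with nonzero diagonal, so $\cK=\{0\}$ and $\cW=\{\dot V\}$. For $H=\hat n$ and $0<E\le n_{\max}$, Theorem~\ref{thm:binary}(ii) gives
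\begin{equation}
 R_{H,E}=(E+o(1))\,\theta^2\ln\frac1{\theta^2}.
\end{equation}

\section{Discussion}

\textbf{Summary: }For finite-dimensional cells that perturb a channel without enlarging its Choi support, we have found the leading term of the adaptive energy-constrained reading capacity. It is a squared radius in the metric $J_\rho$, with the center chosen after the probe. Entanglement across cells can increase this term by an arbitrarily large factor, while adaptivity does not increase it further. For symmetric binary cells on smooth curves of constant Kraus rank, the set $\cW$ decides among three scaling laws.

\textbf{Future directions: }Our results are asymptotic in the contrast. The error terms depend on the limiting channel, and we have not determined their order. It would be useful to describe the crossover between the three regimes as the noise decreases.

In the linear regime, the exact coefficient remains open even for the noiseless phase memory, as does the question of whether adaptivity changes it. For larger alphabets with moving support, the cost in~\eqref{eq:logchain} can depend on features of the probe that the environment does not see. Our measurement argument does not control those features. Finally, for larger alphabets, $r(\rho)$ need not be concave, and we do not know whether~\eqref{eq:C} can be evaluated efficiently.

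\appendix

\section{Semidefinite programs for the coefficients of binary cells}\label{app:sdp}

Since $E>\lambda_{\min}(H)$, Lagrange duality gives, for every Hermitian $X$,
\begin{equation}\label{eq:dual}
 \sup_{\Tr[H\rho]\le E}\Tr[\rho X]=\inf_{\lambda\in\mathbb R,\ \mu\ge0}\{\lambda+\mu E:\ X\le\lambda I+\mu H\}.
\end{equation}
By the minimax theorem and a Schur complement, the coefficient in Theorem~\ref{thm:binary}(ii) is therefore
\begin{equation}
 w(E)=\inf_{W\in\cW,\ \lambda\in\mathbb R,\ \mu\ge0}\left\{\lambda+\mu E:\
 \begin{bmatrix}\lambda I+\mu H&W^\dagger\\ W&I\end{bmatrix}\ge0\right\}.
\end{equation}

For the coefficient~\eqref{eq:Cbinary}, we discretize the integral over $s$. By~\eqref{eq:spectral}, the function $s\mapsto j_{s,\rho}(h)$ is convex when $\rho$ is faithful. This extends to every state, because $j_{s,\rho+\epsilon I}(h)$ decreases to $j_{s,\rho}(h)$ as $\epsilon\downarrow0$. The function takes values in $[0,\|h\|^2]$, so its total variation is at most $2\|h\|^2$. The midpoint rule with nodes $s_l=(l-\frac12)/L$ thus has error at most $2\|h\|^2/L$, uniformly in $\rho$.

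By the minimax theorem and~\eqref{eq:dual}, $C(E)$ is within $2\|h\|^2/L$ of
\begin{equation}
 \inf_{\substack{a_1,\ldots,a_L\in\cK\\ \lambda\in\mathbb R,\ \mu\ge0}}
 \left\{\lambda+\mu E:\ \frac1L\sum_{l=1}^LV^\dagger\left[\frac{a_l^\dagger a_l}{s_l}+\frac{(h-a_l)(h-a_l)^\dagger}{1-s_l}\right]V\le\lambda I+\mu H\right\}.
\end{equation}
The left-hand side of the constraint is a sum of terms $X^\dagger X$, with each $X$ real-affine in the variables. A Schur complement turns this into a semidefinite program of size polynomial in $d_A$, $d_B$, and $L$.

\end{document}
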